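\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\avg}{\textsc{Averaging}}
\newcommand{\spl}{\textsc{Split}}
\newcommand{\cert}{\textsc{Certify}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idea}{\noindent\textit{Idea of the proof. }}

\title{\textbf{Average, Split, Repeat: Simple Dynamics for\\ Expander Decomposition of Arbitrary Graphs}}
\author{Claude}
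\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following protocol on an arbitrary undirected graph with $n$ nodes and $m$ edges. Every node draws a Cauchy number and averages it with its neighbors for $T$ rounds. It then stops listening to the neighbors whose number has the opposite sign, and starts a new phase with a fresh number.

We prove that this rule computes an expander decomposition. Let $1/m\le\eps\le1$ and $T=\Theta(\eps^{-2}\log^8 n)$. During the first $n^{10}$ phases the protocol cuts at most $\eps m$ edges in expectation. For every $\delta>0$, in all but an expected $O(\delta^{-1}\log n)$ phases, the groups it has formed induce subgraphs of mixing time $O(T)$ once a $\delta$ fraction of the volume is set aside. In all but an expected $O(m\log n)$ phases, nothing has to be set aside. This mixing time is optimal up to logarithmic factors. If the nodes share a random stopping time, a local clean-up gives an exact decomposition in $\mathrm{poly}(\eps^{-1}\log n)$ rounds.

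We also show that plain averaging, run $O(\log n)$ times in parallel from Cauchy values, gives a weak expander decomposition, whose groups are well connected through the whole graph. Earlier analyses of averaging as a clustering method assume that the graph is well clustered. Our decomposition theorems assume nothing about its structure.
\end{abstract}

\section{Introduction}

Fix an integer $T$, and let the nodes of a graph behave as follows. Each node draws a number from the Cauchy distribution. For $T$ rounds it moves its number towards the numbers of its neighbors. It then permanently ignores every neighbor whose number has the opposite sign, draws a new number, and starts over. We call this protocol \spl, and each stretch of $T$ rounds a \emph{phase}.

Becchetti, Clementi, Natale, Pasquale and Trevisan~\cite{BCNPT} discovered that repeated averaging, combined with a local coloring rule, recovers planted communities. Their protocol is a \emph{dynamics}: the nodes are anonymous, and all of them keep applying one fixed rule that treats neighbors symmetrically. Their theorems concern nearly regular graphs made of equal-sized communities with a spectral gap. Later work relaxed these hypotheses, but it still assumes that there are well-separated communities to be found. This leaves open what averaging computes on a graph about which nothing is promised.

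For such graphs there is a standard substitute for a planted partition. An \emph{expander decomposition} removes a small fraction of the edges so that every remaining piece is well connected. Every graph has one~\cite{GR99,KVV}, and it is a basic tool of modern graph algorithms~\cite{ST,SW,CS}. The known algorithms are carefully coordinated. They search for sparse cuts by sorting or by solving flow problems, test whether these cuts are balanced, and repair the pieces that are almost expanders.

We show that none of this coordination is needed in order to obtain an expander decomposition. \spl\ never compares two cuts and never decides that a piece is finished. Still, on every graph, it arrives at an expander decomposition and is at one in almost all phases of a long polynomial stretch of time.

\subsection{Our contributions}

Mixing times below refer to the lazy random walk on an induced subgraph, where an attempt to leave the subgraph counts as staying in place. The volume of a set is the sum of its degrees.

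\paragraph{Induced expanders from averaging and splitting.}
Our main result is Theorem~\ref{thm:main}. Take any graph, any $\eps\in[1/m,1]$, and $T=\Theta(\eps^{-2}\log^8n)$. Over its first $n^{10}$ phases, \spl\ cuts at most $\eps m$ edges in expectation.

Call the \emph{defect} of a phase the least fraction of the volume that must be set aside so that all current groups have mixing time $O(T)$. We prove that the expected defects, \emph{summed over all phases}, add up to $O(\log n)$. Thus a typical phase among the first polylogarithmically many is close to an expander decomposition. A typical phase among the first $n^3$ is exactly one. The cycle shows that mixing time $\Omega(\eps^{-2})$ cannot be avoided.

The nodes to be set aside can be found locally, by more averaging and one flooding step. With a shared random stopping time, this gives an exact decomposition in $\mathrm{poly}(\eps^{-1}\log n)$ rounds, without identifiers, leaders, trees or flows (Theorem~\ref{thm:cert}).

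\paragraph{Weak decompositions from plain averaging.}
Without any splitting, run $O(\log n)$ copies of averaging from Cauchy values, and group the nodes by the signs they hold. This is the signature rule of~\cite[Section 5]{BCNPT} with three changes: the initial values are Cauchy, the averaging is lazy, and we read the sign of the value instead of the sign of its increment.

At a time $t=O(\eps^{-2}\log^3n)$, the groups cut at most $\eps m$ edges in expectation. With high probability, all groups can simultaneously route any internal demand that respects the degrees, with congestion $2t$, along paths that may leave the group (Theorem~\ref{thm:weak}). In particular every sufficiently sparse cut is close to a union of groups. Planted communities of any number, sizes and degrees are recovered if the cut between them is sparse enough (Corollary~\ref{cor:planted}).

\paragraph{Two tools.}
A phase of \spl\ may cut a piece that is already almost an expander. So the cost of a phase has to be proportional to the progress it makes, however small that progress is. We get this from an $\ell_1$ Bernstein inequality that holds on every graph: after $T$ rounds of averaging, the $\ell_1$ norm of the gradient is at most $O(\sqrt{\log^3n/T})$ times the \emph{current} $\ell_1$ norm, up to a negligible additive term (Lemma~\ref{lem:bern}).

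The second tool is a pruning lemma. If the walk mixes in $T$ steps from most of the volume, then all those nodes lie in an \emph{induced} subgraph of mixing time $O(T)$ (Lemma~\ref{lem:prune} and Corollary~\ref{cor:prune}). The usual route through conductance gives only $O(T^2\log n)$.

\paragraph{Limits of the results.}
The parameters depend on an upper bound on $\log n$, as does the number of parallel runs in~\cite[Section 5]{BCNPT}. \spl\ also draws fresh randomness in each phase. Our bounds on cut edges hold in expectation, and our guarantee for \spl\ concerns most phases, not a prescribed one. The conductance we obtain is $\eps^2/\mathrm{polylog}\,n$, whereas flow-based algorithms reach $\eps/\mathrm{polylog}\,n$ and use fewer rounds.

\subsection{Related work and additional remarks}

\paragraph{Dynamics for community detection.}
The analysis of~\cite{BCNPT} has been extended to asynchronous communication~\cite{AWYM,MMM} and to volume-regular graphs~\cite{BCPR}. Sun and Zanetti~\cite{SZ} use load balancing to recover $k$ clusters under a gap condition. All of these works assume a clustered input. We know of no earlier dynamics that computes an expander decomposition of general graphs.

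\paragraph{General algorithms for expander decomposition.}
The centralized ancestor of \spl\ is recursive spectral bisection~\cite{KVV}, and we use the usual entropy potential for recursive cutting. Random walks drive the algorithms of~\cite{ST,CS,HHMRV}, together with sweep cuts and balance tests. Saranurak and Wang~\cite{SW} combine the cut-matching game with flow-based trimming. Chen, Meierhans, Probst Gutenberg and Saranurak~\cite{CMPS} implement that approach in $\phi^{-4}\,\mathrm{polylog}\,n$ distributed rounds, obtaining conductance $\phi$ while cutting a $\phi\,\mathrm{polylog}\,n$ fraction of the edges. See~\cite{BJS} for nearly optimal quality in polynomial time, and~\cite{LRW,FLL} for weak decompositions with simultaneous routing.

Chakraborti, Kim, Kim, Kim and Liu~\cite{CKKKL} show that a regular graph in which a positive fraction of the nodes mix in $T$ steps has a large induced subgraph of conductance $\Omega(1/T)$. They also show that almost all nodes then mix in $O(T)$ steps in the original graph. Our pruning lemma bounds the mixing time of the induced subgraph itself. A potential-based pruning routine, with a polynomial loss in expansion, appears in~\cite{PSZZ}.

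\paragraph{Borrowed ideas.}
Cauchy projections as sketches of $\ell_1$ distance are due to Indyk~\cite{Indyk}. Their signs were studied by Li, Samorodnitsky and Hopcroft~\cite{LSH}, and Lemma~\ref{lem:sign}(a) is essentially their bound. Lemma~\ref{lem:entropy} is a finite form of a known entropy inequality~\cite{EK,BDKY}. Hutchcroft and Lopez~\cite{HL} use the closeness of walks from adjacent nodes to build partitions with small boundary. For Bernstein inequalities derived from heat semigroups under geometric assumptions, see~\cite{IO}. Our proof of Lemma~\ref{lem:bern} uses the discretization argument of Ehlich and Zeller~\cite{EZ}.

\section{Preliminaries}

Throughout, $G=(V,E)$ is a simple graph with $n$ nodes, $m$ edges and no isolated node, and $n$ exceeds an absolute constant. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-18}$. We fix
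\[
\kappa=\tfrac1{300},\qquad c_0=\tfrac1{2500},\qquad \rho=n^{-20},\qquad \ell=\lceil 20\ln n/(c_0\kappa)\rceil .
\]
For probability vectors $p,q$, let $\TV(p,q)=\frac12\sum_i|p_i-q_i|$ and $h(p,q)=\big(\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\big)^{1/2}$.

\paragraph{Averaging and random walks.}
Let $d_u$ be the degree of $u$ in $G$. For $W\subseteq V$, let $\vol(W)=\sum_{u\in W}d_u$, let $E(W)$ be the set of edges inside $W$, and define
\[
(P_Wf)(u)=f(u)+\frac1{2d_u}\sum_{v\in W,\ v\sim u}\big(f(v)-f(u)\big)\qquad(u\in W).
\]
This is one round of lazy averaging inside $W$. It is also the transition matrix of a walk $(X_s)$ with stationary law $\pi_W(u)=d_u/\vol(W)$. We write $p_t^u=P_W^t(u,\cdot)$ when $W$ is clear.

The matrix $P_W$ is self-adjoint for $\langle f,g\rangle=\sum_ud_uf(u)g(u)$, and its eigenvalues lie in $[0,1]$. It does not increase the norm $\|f\|_1=\sum_ud_u|f(u)|$. Moreover,
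\begin{equation}\label{eq:dir}
\langle f-P_Wf,\,g\rangle=\frac12\sum_{uv\in E(W)}\big(f(u)-f(v)\big)\big(g(u)-g(v)\big).
\end{equation}

The \emph{mixing time} $\tau(W)$ is the least $t$ such that $\TV(p_t^u,\pi_W)\le1/4$ for all $u\in W$. The distance to $\pi_W$ never increases with $t$. If $\tau(W)\le\tau$ for an integer $\tau\ge1$, then this distance is at most $2^{-k}$ at time $k\tau$, the subgraph induced by $W$ has diameter at most $2\tau$, and each $S\subseteq W$ with $\vol(S)\le\vol(W)/2$ has at least $\vol(S)/(2\tau)$ edges to $W\setminus S$; see~\cite[Chapters 4 and 7]{LP}.

\begin{definition}[Expander decomposition and defect]
A partition $\cW$ of $V$ is an \emph{$(\eps,\tau)$-expander decomposition} if at most $\eps m$ edges join different parts and $\tau(W)\le\tau$ for all $W\in\cW$. The \emph{defect} $\dfc_\tau(\cW)$ is the minimum of $\vol(Z)/2m$ over the sets $Z\subseteq V$ such that every nonempty $W\setminus Z$, $W\in\cW$, has $\tau(W\setminus Z)\le\tau$.
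\end{definition}

Singletons have mixing time $0$. So a partition with $\eps m$ crossing edges and defect $\delta$ becomes an $(\eps+2\delta,\tau)$-expander decomposition when the nodes of $Z$ are made singletons. In the language of~\cite{BCNPT}, and measuring by volume, it is a $\delta$-weak reconstruction of that decomposition.

\paragraph{The protocols.}
A standard Cauchy variable has density $1/(\pi(1+z^2))$. As in~\cite{BCNPT}, nodes hold real numbers.

\begin{center}
\fbox{\begin{minipage}{14.5cm}
\avg\ protocol with Cauchy values:
\begin{description}
\item[Initialization:] Each node draws $\ell$ independent standard Cauchy values. These form vectors $x_1,\dots,x_\ell\in\mathbb R^V$.
\item[Updating rule:] In each round, $x_i\leftarrow P_Vx_i$ for all $i$. The \emph{signature} of a node is the list of the signs of its $\ell$ values.
\end{description}
\end{minipage}}

\medskip
\fbox{\begin{minipage}{14.5cm}
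\spl\ protocol with parameter $T$. Signatures start empty. In every phase, each node $u$:
\begin{enumerate}
\item draws a fresh standard Cauchy value $x(u)$;
\item for $T$ rounds, adds to $x(u)$ the quantity $\frac1{2d_u}\sum_v(x(v)-x(u))$, where $v$ ranges over the neighbors that have the same signature as $u$;
\item appends the sign of $x(u)$ to its signature.
\end{enumerate}
\end{minipage}}
\end{center}

In both protocols a \emph{class} is the set of all nodes with a given signature. A phase of \spl\ applies $P_W^T$ inside every class $W$. For fixed $T$ the rule is anonymous and symmetric, and it is time-homogeneous once a counter modulo $T$ is included in the state. To run it, a node may keep one flag per incident edge instead of its signature, as in the Introduction.

\paragraph{Signs of Cauchy averages.}
Let $x$ have independent standard Cauchy entries. For every probability vector $p$, the average $p\cdot x=\sum_ip_ix_i$ is again standard Cauchy. This is the reason for the choice of distribution. An average of $\pm1$ values shrinks as the set grows, which lets small sets drown out large ones, while Cauchy averages have the same size at all scales. Put
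\[
s(p,q)=\Prb\big(\sgn(p\cdot x)\ne\sgn(q\cdot x)\big).
\]

\begin{lemma}\label{lem:sign}
For all probability vectors $p$ and $q$:
\begin{enumerate}
\item[(a)] $s(p,q)\le h(p,q)$;
\item[(b)] $s(p,q)\ge c_0\TV(p,q)$;
\item[(c)] $s(p,q)\le C\,(\TV(p,q)+\rho)\log^{3/2}n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{apx:sign}. We have $(1-c_0\kappa)^\ell\le n^{-20}$. So (b) and a union bound over pairs show that, for $\ell$ independent runs of $t$ rounds, w.h.p.
\begin{equation}\label{eq:close}
\TV(p_t^u,p_t^v)\le\kappa\quad\text{whenever $u$ and $v$ get the same $\ell$ signs.}
\end{equation}

\section{Weak decomposition by plain averaging}

In this section all walks use $P_V$, and $\pi=\pi_V$.

\begin{lemma}\label{lem:entropy}
For every $t\ge0$, $\ \sum_{uv\in E}h(p_t^u,p_t^v)\le2m\sqrt{\ln n/(t+1)}$.
\end{lemma}

\begin{proof}
Let $(X_s)$ be the stationary walk, and let $I_t=I(X_0;X_t)$ be the mutual information, so that $0\le I_t\le\ln n$. By the Markov property, $I(X_0,X_1;X_{t+1})=I_t$. The chain rule then gives
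\[
J_t:=I(X_1;X_{t+1}\mid X_0)=I_t-I_{t+1}.
\]
By data processing, $J_t$ does not increase with $t$. Hence $J_t\le\ln n/(t+1)$.

Now $J_t$ is the expected Kullback--Leibler divergence of $p_t^{X_1}$ from $p_{t+1}^{X_0}$, and this divergence is at least $h^2$. To sample $(X_0,X_1)$, choose a uniform oriented edge $(u,v)$, set $X_0=u$, and let $X_1$ be $u$ or $v$ with equal probability. By the triangle inequality,
\[
J_t\ge\tfrac12\,\E\big[h^2(p_t^u,p_{t+1}^u)+h^2(p_t^v,p_{t+1}^u)\big]\ge\tfrac14\,\E\,h^2(p_t^u,p_t^v).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

An \emph{internal demand} for a partition assigns an amount $f(u,v)\ge0$ to each unordered pair of nodes in a common part, with $\sum_vf(u,v)\le d_u$ for all $u$.

\begin{theorem}[Weak decomposition]\label{thm:weak}
For every graph $G$ and every $t\ge1$, the classes of \avg\ at round $t$ satisfy the following.
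\begin{enumerate}
\item[(i)] The expected number of edges between classes is at most $2\ell m\sqrt{\ln n/t}$. This is at most $\eps m$ for some $t=O(\eps^{-2}\log^3n)$.
\item[(ii)] W.h.p., every internal demand can be routed fractionally in $G$, on paths of length at most $2t$, with load at most $2t$ on each edge. In that event, every $S\subseteq V$ differs from some union of classes by a set of volume at most $2t\cdot|E(S,V\setminus S)|$.
\end{enumerate}
\end{theorem}

\begin{proof}
In run $i$, the value of $u$ at round $t$ is the product of $p_t^u$ with the initial vector $x_i$. So (i) follows from Lemma~\ref{lem:sign}(a), Lemma~\ref{lem:entropy} and a union bound over the runs.

For (ii), assume~\eqref{eq:close} and let $u,v$ be in the same class. Choose a node $w$ with probability proportional to $\min\{p_t^u(w),p_t^v(w)\}$. These weights sum to at least $1/2$. Route from $u$ along a $t$-step walk conditioned to end at $w$, and then backwards along a $t$-step walk from $v$ conditioned to end at $w$.

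The law of each half is at most twice the law of the unconditioned walk. If $N_e$ is the number of times a $t$-step walk crosses the edge $e$, the load on $e$ is therefore at most $2\sum_ud_u\E_u[N_e]$. By stationarity, this equals $2t$.

Given $S$, use in each class $W$ the demand
\[
f(u,v)=\frac{d_ud_v}{\max\{\vol(W\cap S),\vol(W\setminus S)\}}\qquad(u\in W\cap S,\ v\in W\setminus S).
\]
All of it crosses the cut, so $\sum_W\min\{\vol(W\cap S),\vol(W\setminus S)\}\le2t\,|E(S,V\setminus S)|$. Take the union of the classes that have most of their volume in $S$.
\end{proof}

\paragraph{Planted communities.}
When the graph does have communities, the classes agree with them.

\begin{corollary}\label{cor:planted}
Let $V_1,\dots,V_k$ be any $(\eta,\tau)$-expander decomposition of $G$, with $\tau\ge1$ an integer, and let $t=20\tau\lceil\log_2n\rceil$. There are random strings $\sigma_1,\dots,\sigma_k$, pairwise distinct w.h.p., with the following property. The nodes $u\in V_i$, $1\le i\le k$, whose signature at round $t$ is not $\sigma_i$ make up an expected fraction $O(\eta\tau\log^{7/2}n+n^{-19})$ of the volume.
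\end{corollary}

\begin{proof}
Let $\sigma_i$ list the signs of $\pi_{V_i}\cdot x_1,\dots,\pi_{V_i}\cdot x_\ell$, for the initial vectors. These strings are independent and uniform, hence distinct w.h.p.

Couple the walks $P_V$ and $P_{V_i}$ from $u\in V_i$ until the first one crosses between communities. From a stationary start, this happens within $t$ steps with probability at most $t\eta/2$. At time $t$ the second walk is within $\rho$ of $\pi_{V_i}$. Thus
\[
\sum_i\sum_{u\in V_i}\pi(u)\TV(p_t^u,\pi_{V_i})\le t\eta/2+\rho .
\]
Apply Lemma~\ref{lem:sign}(c) to each of the $\ell$ runs.
\end{proof}

The corollary needs no regularity, no balance and no knowledge of $k$. It does need a sparser cut than~\cite{BCNPT}, where a constant fraction of the edges may cross.

\section{Induced expanders by averaging and splitting}

The paths of Theorem~\ref{thm:weak} may leave the classes, and a class may even be disconnected. We now show that \spl\ produces classes that are expanders on their own. Let $\cW_j$ be its partition into classes after $j$ phases, with $\cW_0=\{V\}$.

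\begin{theorem}[Expander decomposition]\label{thm:main}
For every graph $G$ and every $T\ge1$:
\begin{enumerate}
\item[(i)] The expected number of edges between classes of $\cW_{n^{10}}$ is $O\big(\log^4n/\sqrt T+n^{-9}\big)\cdot m$.
\item[(ii)] $\sum_{j\ge0}\E\big[\dfc_{5000T}(\cW_j)\big]=O(\log n)$.
\end{enumerate}
In particular, for every $\delta>0$, the expected number of phases with defect above $\delta$ is $O(\delta^{-1}\log n)$. The expected number of phases in which some class has mixing time above $5000T$ is $O(m\log n)$.
\end{theorem}

For $\eps\in[1/m,1]$, the choice $T=\lceil C\eps^{-2}\log^8n\rceil$ makes the bound in (i) at most $\eps m$. Since the partitions are nested, (i) covers all earlier phases too. The dependence on $\eps$ cannot be improved. Cutting at most $\eps m$ edges of a cycle leaves a part with at least $1/\eps$ nodes, whose mixing time is $\Omega(\eps^{-2})$ for small $\eps$.

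The proof is organized around one quantity, which measures how far a set is from mixing in $T$ steps:
\[
D(W)=\sum_{u\in W}d_u\TV(p_T^u,\pi_W),\qquad D_j=\sum_{W\in\cW_j}D(W).
\]
We show that the progress made in a phase is at least of order $D_j$. We then bound both the number of edges cut and the defect in terms of $D_j$.

\begin{lemma}[Progress]\label{lem:progress}
$\sum_{j\ge0}\E[D_j]\le2m\ln n/c_0$.
\end{lemma}

\begin{proof}
Let $\Phi_j=\sum_{W\in\cW_j}\vol(W)\ln(2m/\vol(W))$, so that $0\le\Phi_j\le2m\ln n$. Suppose that a fraction $\beta$ of the volume of $W$ ends a phase with a positive value. Then the contribution of $W$ to the potential grows by
\[
\vol(W)\Big(\beta\ln\frac1\beta+(1-\beta)\ln\frac1{1-\beta}\Big)\ge\vol(W)\cdot2\beta(1-\beta).
\]
Condition on $\cW_j$. By Lemma~\ref{lem:sign}(b), the convexity of $\TV$, and the identity $\sum_v\pi_W(v)p_T^v=\pi_W$,
\[
\E[2\beta(1-\beta)]=\sum_{u,v}\pi_W(u)\pi_W(v)\,s(p_T^u,p_T^v)\ge c_0\sum_u\pi_W(u)\TV(p_T^u,\pi_W).
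\]
Hence $\E[\Phi_{j+1}-\Phi_j]\ge c_0\E[D_j]$. Sum over $j$.
\end{proof}

Lemma~\ref{lem:entropy} would charge every phase the same amount, even when $D_j$ is tiny. The next inequality scales correctly.

\begin{lemma}[$\ell_1$ Bernstein inequality]\label{lem:bern}
Let $W\subseteq V$, $f:W\to[-1,1]$, $T\ge1$ and $g=P_W^Tf$. Then
\[
\sum_{uv\in E(W)}|g(u)-g(v)|\le C\sqrt{\frac{\log^3n}{T}}\,\big(\|g\|_1+\rho^2\big).
\]
\end{lemma}

\idea Over the times $T,\dots,2T$, averaging is almost a polynomial in time of degree $O(\log n)$, and its $\ell_1$ norm is at most $\|g\|_1$. Markov's inequality for polynomials then shows that the increment $g-P_Wg$ is small. By~\eqref{eq:dir}, a small increment forces a small gradient. The full proof is in Appendix~\ref{apx:bern}.

\medskip
We state the pruning lemma in a form that also serves Section~\ref{sec:cert}. Put $\lambda=\kappa/T$. For sets $A\subseteq K\subseteq W$, let $H:W\to[0,1]$ be the unique solution of
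\begin{equation}\label{eq:H}
H=1\ \text{ on }W\setminus K,\qquad(1+\lambda)H=P_WH+\lambda\one_{K\setminus A}\ \text{ on }K.
\end{equation}
To interpret $H$, let $N$ be independent of the walk $P_W$, with $\Prb(N\ge s)=(1+\lambda)^{-s}$ for $s\ge0$. Then $H(u)$ is the probability that the walk from $u$ leaves $K$ by time $N$ or is outside $A$ at time $N$.

\begin{lemma}[Pruning]\label{lem:prune}
Suppose that
\begin{enumerate}
\item[(a)] $\TV(p_T^u,p_T^v)\le\kappa$ for all $u,v\in A$;
\item[(b)] from each $u\in A$, the walk leaves $K$ within $T$ steps with probability at most $\kappa$;
\item[(c)] $H(u_0)\le\kappa$ for some $u_0\in A$.
\end{enumerate}
Then every set $S$ with $\{H\le\frac12-\frac\lambda4\}\subseteq S\subseteq\{H\le\frac12\}$ satisfies $A\subseteq S\subseteq K$ and $\tau(S)\le5000T$.
\end{lemma}

\idea On $S\setminus A$, the function $H$ decreases in expectation along the walk. Removing the nodes where $H$ is large blocks essentially only uphill moves, so the walk in $S$ still drifts into $A$. From $A$ it mixes before it is likely to notice the removal. The full proof is in Appendix~\ref{apx:prune}.

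\begin{corollary}\label{cor:prune}
Every $W\subseteq V$ has a subset $Z$ with $\vol(Z)\le4D(W)/\kappa^2$ such that $W\setminus Z$ is empty or has mixing time at most $5000T$.
\end{corollary}

\begin{proof}
Let $A=\{u\in W:\TV(p_T^u,\pi_W)\le\kappa/2\}$ and $b=\pi_W(W\setminus A)$. By Markov's inequality, $b\vol(W)\le2D(W)/\kappa$. If $b>\kappa/2$, take $Z=W$.

Otherwise apply Lemma~\ref{lem:prune} with $K=W$. Conditions (a) and (b) are clear. By stationarity, $H$ has mean $b$ under $\pi_W$, so some $u_0\in A$ has $H(u_0)\le b/(1-b)\le\kappa$. Take $Z=W\setminus S$, which is contained in $W\setminus A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a class $W\in\cW_j$. For each $w\in W$, apply Lemma~\ref{lem:bern} to $f=\one_{\{w\}}-\pi_W(w)$. The resulting function is $g_w(u)=p_T^u(w)-\pi_W(w)$, and $\sum_w\|g_w\|_1=2D(W)$. Summing over $w$ gives
\[
\sum_{uv\in E(W)}\TV(p_T^u,p_T^v)\le C\sqrt{\frac{\log^3n}{T}}\,\big(D(W)+\rho\big).
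\]
By Lemma~\ref{lem:sign}(c), the expected number of edges cut in the next phase, given $\cW_j$, is at most
\[
C\,\frac{\log^3n}{\sqrt T}\,D_j+C\rho m\log^3n .
\]
Sum over $j<n^{10}$ and use Lemma~\ref{lem:progress}. This proves (i).

By Corollary~\ref{cor:prune}, $\dfc_{5000T}(\cW_j)\le2D_j/(\kappa^2m)$. So (ii) also follows from Lemma~\ref{lem:progress}. The last two claims follow from (ii) by Markov's inequality, because a nonzero defect is at least $1/(2m)$.
\end{proof}

\subsection{Finding the exceptional nodes}\label{sec:cert}

After polylogarithmically many phases the defect is typically small, but the nodes do not know which of them should be set aside. The following procedure tells them. It runs inside each class $W$, using $P_W$, and takes $O(T\log(2T))$ rounds.

\begin{center}
\fbox{\begin{minipage}{14.5cm}
\cert\ procedure:
\begin{enumerate}
\item Average $\ell$ fresh Cauchy vectors for $T$ rounds. The nodes of $W$ with a given list of signs form a \emph{block} $K$. In steps 2 and 3, a node treats its neighbors in $W$ outside its own block as holding the value $1$.
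\item Average for $T$ rounds, starting from $0$. Let $A$ be the set of nodes of $K$ whose value is at most $\kappa$.
\item Starting from $\tilde H=1$, repeat $\tilde H\leftarrow(P_W\tilde H+\lambda\one_{K\setminus A})/(1+\lambda)$ for $\lceil(2/\lambda)\ln(4/\lambda)\rceil$ rounds. Let $S=\{u\in K:\tilde H(u)\le1/2\}$.
\item Each $u\in A$ with $\tilde H(u)\le\kappa$ emits a signal, which floods $S$ for $10000T$ rounds. The nodes it reaches form one cluster. All other nodes of $K$ become singletons.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Exact decomposition in polylogarithmic time]\label{thm:cert}
Let $\eps\in[1/m,1]$. There are $T=O(\eps^{-2}\log^8n)$ and $J=O(\eps^{-1}T\log^{7/2}n)$ with the following property. Run \spl\ for $j$ phases, where $j$ is uniform in $\{0,\dots,J-1\}$ and known to all nodes, and then run \cert. W.h.p., every cluster has mixing time at most $5000T$. The expected number of edges between clusters is at most $\eps m$, and the total number of rounds is $O(\eps^{-5}\log^{20}n)$.
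\end{theorem}

\begin{proof}
Step 2 computes the probability of leaving $K$ within $T$ steps. The map iterated in step 3 is monotone, is a contraction by the factor $1/(1+\lambda)$ in the maximum norm, and has the solution $H$ of~\eqref{eq:H} as its fixed point. Hence $H\le\tilde H\le H+\lambda/4$ on $K$.

Assume that~\eqref{eq:close} holds within every class, as it does w.h.p. If a block contains an emitting node, then all hypotheses of Lemma~\ref{lem:prune} hold. So $A\subseteq S$ and $\tau(S)\le5000T$. The diameter of $S$ is then at most $10000T$, and the cluster is all of $S$. A block with no emitting node yields only singletons. This proves the claim on mixing times.

To count the edges cut by \cert, fix a class $W$. Let $K$ be the block whose signs are those of $\pi_W\cdot x_1,\dots,\pi_W\cdot x_\ell$, where the $x_i$ are the vectors drawn in step 1. Let $b=\pi_W(W\setminus K)$, so that $b=1$ if there is no such block. By Lemma~\ref{lem:sign}(c),
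\[
\E[b\vol(W)]\le C\big(D(W)+\rho\vol(W)\big)\log^{5/2}n .
\]
A stationary walk visits $W\setminus K$ by time $T$ with probability at most $(T+1)b$. Therefore $\pi_W(W\setminus A)\le(T+1)b/\kappa$. Likewise, the mean of $H$ under $\pi_W$ is at most $\pi_W(W\setminus A)+(1+1/\lambda)b$. Both quantities are at most $C_1Tb$, for an absolute constant $C_1$.

If $C_1Tb\le\kappa/4$, then some $u\in A$ has $H(u)\le\kappa/2$, and this node emits. One cluster then contains $A$, so at most $\vol(W\setminus A)\le C_1Tb\vol(W)$ edges of $E(W)$ are cut. If $C_1Tb>\kappa/4$, then at most $\vol(W)\le(4C_1/\kappa)Tb\vol(W)$ edges are cut.

By Lemma~\ref{lem:progress}, $\E[D_j]=O(m\log n/J)$ for a uniform $j$. So the expected number of edges cut by \cert\ is
\[O\big(T\log^{7/2}n/J+T\rho\log^{5/2}n+n^{-18}\big)\cdot m .
\]
Choose $T$ so that Theorem~\ref{thm:main}(i) gives at most $\eps m/2$, and then $J$ so that the last display is at most $\eps m/2$. Since $\eps\ge n^{-2}$, its last two terms are negligible and $J\le n^{10}$. The number of rounds is $O(JT)$.
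\end{proof}

\section{Beyond mixing time: An outlook}

Three questions remain. First, we do not know whether \spl\ alone reaches defect zero within polylogarithmically many phases. Removing one slowly mixing region can create another, and our potential bounds the total volume of such a cascade but not its duration.

Second, a dynamics that achieves conductance $\eps/\mathrm{polylog}\,n$ would go beyond what Cheeger's inequality gives for spectral methods. Averaging with a cap on the flow through each edge is a natural candidate.

Third, it would be interesting to remove the last piece of global knowledge, the upper bound on $\log n$, without complicating the rule.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Signs of Cauchy averages: Proof of Lemma~\ref{lem:sign}}\label{apx:sign}

Write $x_i=\gamma_i\sqrt{L_i}$ with $L_i=(\gamma_i')^{-2}$, where all the $\gamma_i,\gamma_i'$ are independent standard Gaussians. Define $\langle y,z\rangle_L=\sum_iL_iy_iz_i$, with norm $\|\cdot\|_L$. The $L_i$ have the L\'evy distribution, which is stable of index $1/2$. This means that, for every fixed vector $y$,
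\begin{equation}\label{eq:levy}
\|y\|_L\ \text{ has the law of }\ \frac{\sum_i|y_i|}{|\gamma|},\qquad\gamma\text{ a standard Gaussian}.
\end{equation}
Let $\theta\in[0,\pi/2]$ be the angle between $p$ and $q$ in this inner product. Given $L$, the pair $(p\cdot x,q\cdot x)$ is centered Gaussian with correlation $\cos\theta$. Hence $s(p,q)=\E[\theta]/\pi$. Put $\delta=\TV(p,q)$.

\paragraph{Part (a).}
We may assume $h=h(p,q)\le1$. Let $B=\sum_i\sqrt{p_iq_i}=1-h^2/2$. Apply~\eqref{eq:levy} to $p$, to $q$ and to $(\sqrt{p_iq_i})_i$. Since $\ln|\gamma|$ is integrable, we get $\E\ln\cos\theta=2\ln B$. Now $\cos\theta\le e^{-\theta^2/2}$, so
\[
\E[\theta^2]\le-4\ln B\le4h^2 .
\]
Thus $s(p,q)\le2h/\pi$.

\paragraph{Part (b).}
Let $a=(p-q)/2$, $r=(p+q)/2$ and $U=\{i:a_i>0\}$, so that $\sum_{i\in U}a_i=\delta/2$. Exchanging $p$ and $q$ if necessary, assume $\sum_{j\notin U}r_j\ge1/2$. For $i\in U$ and $j\notin U$,
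\[
p_iq_j-p_jq_i=2(a_ir_j-a_jr_i)\ge2a_ir_j .
\]
Lagrange's identity gives
\[
\|p\|_L^2\|q\|_L^2\sin^2\theta=\sum_{i<j}L_iL_j(p_iq_j-p_jq_i)^2\ge4\,\|a\one_U\|_L^2\,\|r\one_{U^c}\|_L^2 .
\]
Both $\Prb(|\gamma|<1/7)$ and $\Prb(|\gamma|>2)$ are less than $1/8$. By~\eqref{eq:levy} and a union bound, with probability at least $1/2$,
\[
\|p\|_L\le7,\qquad\|q\|_L\le7,\qquad\|a\one_U\|_L\ge\delta/4,\qquad\|r\one_{U^c}\|_L\ge1/4 .
\]
In that event $\theta\ge\delta/392$. Hence $s(p,q)\ge\delta/(784\pi)\ge c_0\delta$.

\paragraph{Part (c).}
We have $\theta/\pi\le\sin\theta\le\min\{1,\|p-q\|_L/\|p\|_L\}$. Let $R=7\sqrt{\ln n}$. By~\eqref{eq:levy}, $\Prb(\|p\|_L<1/R)\le2e^{-R^2/2}\le\rho$, and $\|p-q\|_L$ has the law of $2\delta/|\gamma|$. Put $b=2R(\delta+\rho)\ge\rho$. Using $\Prb(|\gamma|<z)\le z$, we obtain
\[
s(p,q)\le\rho+\E\min\{1,b/|\gamma|\}\le\rho+\int_0^1\min\{1,b/y\}\,dy\le\rho+b\,(1+20\ln n).
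\]
This is the claimed bound.\qed

\section{The Bernstein inequality: Proof of Lemma~\ref{lem:bern}}\label{apx:bern}

Write $P=P_W$, $M=\|g\|_1+\rho^2$ and $k=\lceil42\log_2n\rceil$. We use A.~A.~Markov's inequality: a real polynomial $q$ of degree at most $k$ satisfies $\max|q'|\le(2k^2/T)\max|q|$ on any interval of length $T$.

\paragraph{Step 1: the increment is small.}
We claim that
\begin{equation}\label{eq:incr}
\|g-Pg\|_1\le8k^2M/T .
\end{equation}
If $T<2k^2$, this follows from $\|g-Pg\|_1\le2\|g\|_1$. So assume $T\ge2k^2$.

Let $\varphi=\sgn(g-Pg)$, and put $F(t)=\langle\varphi,P^tf\rangle$ for integers $t\ge1$. Then
\[
F(T)-F(T+1)=\|g-Pg\|_1 .
\]
Since $P$ does not increase $\|\cdot\|_1$, we have $|F(t)|\le\|g\|_1$ for all integers $t\ge T$.

Expand in an orthonormal eigenbasis of $P$. This gives $F(t)=\sum_ia_i\mu_i^t$, where the sum is over the eigenvalues $\mu_i\in(0,1]$. By Cauchy--Schwarz, $\sum_i|a_i|\le\vol(W)\le n^2$. The same formula extends $F$ to an analytic function on the half-plane $\operatorname{Re}z>0$, bounded there by $n^2$.

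Let $q$ be the Taylor polynomial of $F$ of degree $k$ at the point $3T/2$. By Cauchy's estimate, the $i$th Taylor coefficient has modulus at most $n^2(3T/2)^{-i}$. Hence
\[
|F-q|\le n^22^{-k}\le\rho^2\qquad\text{on the disc }|z-3T/2|\le3T/4 .
\]
Every point of $[T,2T]$ is at distance at least $T/4$ from the boundary of this disc. A second use of Cauchy's estimate gives $|F'-q'|\le4\rho^2/T$ on $[T,2T]$.

Let $Q=\max_{[T,2T]}|q|$. At the integers of this interval $|q|\le M$, and every point of the interval is within $1/2$ of such an integer. Markov's inequality therefore gives $Q\le M+(k^2/T)Q$, so $Q\le2M$. It follows that $|F'|\le4k^2M/T+4\rho^2/T$ on $[T,2T]$. Integrating from $T$ to $T+1$ proves~\eqref{eq:incr}.

\paragraph{Step 2: from the increment to the gradient.}
Let $\sigma=\rho^2/n^2$ and $\psi(z)=\operatorname{arsinh}(z/\sigma)$. Then $\psi'(z)\ge1/(|z|+\sigma)$, and $|\psi|\le C\log n$ on $[-1,1]$, where $g$ takes its values. For an edge $uv$ put $w_{uv}=|g(u)|+|g(v)|+\sigma$. By the mean value theorem, \eqref{eq:dir} and~\eqref{eq:incr},
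\begin{align*}
\sum_{uv\in E(W)}\frac{(g(u)-g(v))^2}{w_{uv}}
&\le\sum_{uv\in E(W)}\big(g(u)-g(v)\big)\big(\psi(g(u))-\psi(g(v))\big)\\
&=2\langle g-Pg,\psi\circ g\rangle\ \le\ \frac{C\log^3n}{T}\,M .
\end{align*}
Also $\sum_{uv\in E(W)}w_{uv}\le\|g\|_1+n^2\sigma=M$. The lemma follows from these two bounds by the Cauchy--Schwarz inequality.\qed

\section{Pruning: Proof of Lemma~\ref{lem:prune}}\label{apx:prune}

Write $P=P_W$. Since $H=1$ outside $K$, we have $S\subseteq K$. By~\eqref{eq:H}, $PH\le(1+\lambda)H$ on all of $W$. So $(1+\lambda)^{-s}H(X_s)$ is a nonnegative supermartingale for the walk $P$. Note that $(1+\lambda)^T\le e^\kappa$.

\paragraph{Step 1: $H$ is small on $A$.}
By (c), $P^TH(u_0)\le e^\kappa\kappa\le2\kappa$. By (a), $P^TH(u)\le3\kappa$ for all $u\in A$. The variable $N$ is memoryless, and $\Prb(N<T)\le\lambda T=\kappa$. Together with (b), this gives
\[
H(u)\le\Prb(N<T)+\Prb_u(\text{the walk leaves $K$ by time }T)+P^TH(u)\le5\kappa\qquad(u\in A).
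\]
In particular, $A\subseteq S$.

\paragraph{Step 2: $A$ carries most of the volume of $S$.}
Sum~\eqref{eq:H} over $K$ with weights $d_u$. The contributions of the edges inside $K$ cancel, and we get
\[
\lambda\sum_{u\in K}d_u\big(H(u)-\one_{K\setminus A}(u)\big)=\sum_{u\in K}d_u(PH-H)(u)=\frac12\sum_{\substack{u\in K,\ v\in W\setminus K\\u\sim v}}\big(1-H(u)\big)\ge0 .
\]
Therefore
\[
\sum_{u\in K\setminus A}d_u(1-H(u))\le\sum_{u\in A}d_uH(u)\le5\kappa\vol(A).
\]
Since $1-H\ge1/2$ on $S$, it follows that $\pi_S(S\setminus A)\le10\kappa$.

\paragraph{Step 3: the walk in $S$ mixes from $A$.}
Let $u\in A$. Outside $S$ we have $H>\frac12-\frac\lambda4$. By the maximal inequality for nonnegative supermartingales, the walk $P$ from $u$ leaves $S$ within $T$ steps with probability at most
\[
\frac{5\kappa e^\kappa}{\frac12-\frac\lambda4}\le11\kappa .
\]
The walks $P$ and $P_S$ can be coupled to agree until the first one leaves $S$. Hence $\TV(P_S^T(u,\cdot),P^T(u,\cdot))\le11\kappa$. By (a), the laws $P_S^T(u,\cdot)$ for $u\in A$ are within $23\kappa$ of each other.

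Now $\pi_S=\sum_v\pi_S(v)P_S^T(v,\cdot)$. By Step 2, and because the distance to $\pi_S$ does not increase,
\begin{equation}\label{eq:fromA}
\TV\big(P_S^t(u,\cdot),\pi_S\big)\le33\kappa\qquad\text{for all }u\in A\text{ and }t\ge T .
\end{equation}

\paragraph{Step 4: the walk in $S$ reaches $A$ quickly.}
Let $u\in S\setminus A$. By~\eqref{eq:H},
\[
PH(u)=H(u)-\lambda\big(1-H(u)\big)\le H(u)-\lambda/2 .
\]
Passing from $P$ to $P_S$ replaces each move to a node $v\in W\setminus S$ by staying at $u$. Such a node has $H(v)\ge H(u)-\lambda/4$. Hence
\[
P_SH(u)\le PH(u)+\lambda/4\le H(u)-\lambda/4 .
\]
By optional stopping, the walk $P_S$ from any node of $S$ hits $A$ in expected time at most $(1/2)/(\lambda/4)=2/\lambda$. So it hits $A$ within $16/\lambda=4800T$ steps with probability at least $7/8$.

By the strong Markov property and~\eqref{eq:fromA}, its law at time $4801T$ is within $1/8+33\kappa<1/4$ of $\pi_S$. Thus $\tau(S)\le5000T$.\qed

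\end{document}
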